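# On the Global and Cubic Convergence of an Accelerated Smoothing Newton Method for Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang, Zhou and Zhang proved that their accelerated smoothing Newton method (ASNM) converges cubically on monotone weighted complementarity problems over symmetric cones whose defining map has a locally Lipschitz Jacobian. Their theorem makes three further hypotheses: the iterates have an accumulation point, the reformulated system is strongly semismooth there, and its generalized Jacobians there are nonsingular. We strengthen this theorem, in the same setting and without changing the algorithm. The semismoothness hypothesis is shown to hold for every weight and every Euclidean Jordan algebra, the exceptional one included. The accumulation point need not be assumed if the map is affine, or is the Karush–Kuhn–Tucker map of a nonlinear variational inequality over a bounded affine section of the cone. If a problem in either class has a nonsingular solution, then ASNM converges to it cubically from every starting point. In both classes solvability alone suffices when the weight is interior to the cone, and for an arbitrary weight it suffices for almost every constant term. An example shows that the accumulation point hypothesis cannot be dropped for general nonlinear maps.

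**Keywords** Weighted complementarity problem · Symmetric cone · Smoothing Newton method · Strong semismoothness · Global convergence · Cubic convergence

## 1 Introduction

The weighted complementarity problem (wCP) was introduced by Potra [17] as a model for market equilibria and weighted centering. Let $(\mathbf V,\langle\cdot,\cdot\rangle,\circ)$ be a Euclidean Jordan algebra with identity $e$ and cone of squares $\mathbf K$. Given a weight $w\in\mathbf K$ and a continuously differentiable map $F:\mathbf V\times\mathbf V\times\mathbf R^m\to\mathbf V\times\mathbf R^m$, one seeks $(x,s,y)$ with

$$\text{(wCP)}\qquad x\in\mathbf K,\quad s\in\mathbf K,\quad F(x,s,y)=0,\quad x\circ s=w.\tag{1}$$

An affine $F$ gives the weighted linear complementarity problem, and $w=0$ gives the complementarity problem over a symmetric cone. Existence results can be found in [5, 24].

Smoothing Newton methods in the framework of Qi, Sun and Zhou [18] rewrite such a problem as an equation $\mathrm H(z)=0$ and take Newton steps with a line search on $\|\mathrm H\|^2$. Tang and Zhang [22] gave a quadratically convergent method of this type for (1). Tang, Zhou and Zhang [23] added a second step and obtained the accelerated smoothing Newton method (ASNM). Their main result [23, Theorem 4] states that, for a monotone problem with locally Lipschitz $F'$, ASNM converges cubically if

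- (H1) the iterates have an accumulation point $z^*$;
- (H2) $\mathrm H$ is strongly semismooth at $z^*$;
- (H3) every element of the generalized Jacobian $\partial\mathrm H(z^*)$ is nonsingular.

Later work has changed the algorithm, for instance to reach local order four on the orthant [16], or to relax nonsingularity in semidefinite programming [10].

Hypothesis (H1) concerns the run of the algorithm, and the line search alone does not supply it. Sublevel sets of $\|\mathrm H\|$ can be unbounded even for $\mathbf V=\mathbf R$ and $F(x,s)=s-1$. The usual remedies are to modify or regularize the equation [13, 14], to keep the iterates near a smoothing path [2, 4, 7], or to make further assumptions [22]. Hypothesis (H2) is verified in [23] for the orthant and for $w=0$. It is related to the strong semismoothness of the Fischer–Burmeister function, proved for second-order and real semidefinite cones in [20] and for complex and quaternion matrices in [3]. We know of no earlier proof covering the exceptional algebra.

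In this paper we keep ASNM, its monotonicity assumption and the local Lipschitz continuity of $F'$, and prove the following.

(I) Hypothesis (H2) always holds (Theorem 3). Hypothesis (H3) holds whenever $w\in\operatorname{int}\mathbf K$, and also under a condition on $F'$ for boundary weights (Lemma 5).

(II) Suppose that $F$ is affine, or is the Karush–Kuhn–Tucker (KKT) map of a variational inequality over a bounded set $\{x\in\mathbf K:Ax=b\}$. If the problem is strictly feasible, then the iterates are bounded and approach the solution set from every starting point (Theorem 2).

(III) In these two classes, ASNM converges cubically from every starting point as soon as some solution satisfies (H3) (Theorem 5). Solvability is enough if $w\in\operatorname{int}\mathbf K$, and for any $w$ it is enough for almost every constant term of $F$ (Corollary 1).

(IV) For general nonlinear $F$, hypothesis (H1) cannot be removed, even if $w\in\operatorname{int}\mathbf K$ and the problem is solvable (Theorem 6).

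The main observation behind (II) is that a full Newton step always lands at a point where $\langle x,s\rangle$ is at most a fixed constant, however far from the solution it starts. For affine $F$, all these points therefore lie in one half-space, and damping preserves a half-space. Several ingredients are classical. Bounding iterates by means of a strictly feasible point comes from interior-point theory [15], and the shift (3) below is familiar from non-interior methods [2, 12]. Inequality (5) is a quantitative form of the nonsingularity arguments in [19, 24]. The generic statement is in the spirit of [1].

Section 2 gives the reformulation and a basic inequality, and Sect. 3 recalls ASNM. Global convergence, strong semismoothness and cubic convergence are treated in Sects. 4, 5 and 6. Section 7 discusses the assumptions, and Sect. 8 concludes.

## 2 Equivalent Reformulation of the wCP

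Write $\mathcal L_ab=a\circ b$. We use the following facts from [9].

**(J1)** $\mathcal L_a$ is self-adjoint. If $a=\sum_i\lambda_ie_i$ is a spectral decomposition, then $\mathbf V$ is the orthogonal sum of the Peirce spaces $\mathbf V_{ij}$, and $\mathcal L_a$ acts on $\mathbf V_{ij}$ as $(\lambda_i+\lambda_j)/2$. Hence $\mathcal L_a^2\preceq\mathcal L_{a^2}$ for every $a$. For $a\in\mathbf K$ we have $\mathcal L_a\succeq0$ and $\mathcal L_{a^2}\preceq2\mathcal L_a^2$, and $\mathcal L_a$ is invertible if $a\in\operatorname{int}\mathbf K$.

**(J2)** For an idempotent $q$, the eigenvalues of $\mathcal L_q$ lie in $\{0,\frac12,1\}$. The eigenspaces $\mathbf V(q,0)$ and $\mathbf V(q,1)$ have zero product. Hence $\mathbf V\circ\mathbf V(q,0)\perp\mathbf V(q,1)$ and $\mathbf V\circ\mathbf V(q,1)\perp\mathbf V(q,0)$. For $a\in\mathbf K$, the *null idempotent* $q=\sum_{\lambda_i=0}e_i$ satisfies $q\circ a=0$ and $\ker\mathcal L_a=\mathbf V(q,1)$.

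**(J3)** Every commutator $D=\mathcal L_a\mathcal L_b-\mathcal L_b\mathcal L_a$ is a derivation, that is, $D(u\circ v)=Du\circ v+u\circ Dv$.

**(J4)** Let $P(a,b)=\mathcal L_a\mathcal L_b+\mathcal L_b\mathcal L_a-\mathcal L_{a\circ b}$ and $P(c)=P(c,c)$. Then $P(P(c)a,P(c)b)=P(c)P(a,b)P(c)$. For $c\in\operatorname{int}\mathbf K$, the map $P(c)$ is a bijection of $\mathbf K$.

Let $z=(\mu,x,s,y)$. As in [23], set

$$R(\mu,h)=\sqrt{h^2+4w+4\mu^2e},\qquad\psi(\mu,x,s)=x+s-R(\mu,x-s),\qquad\mathrm H(z)=\begin{pmatrix}\mu\\F(x,s,y)\\\psi(\mu,x,s)\end{pmatrix}.\tag{2}$$

Then $\mathrm H(z)=0$ if and only if $\mu=0$ and $(x,s,y)$ solves (1) [23, Eq. (9)]. We identify solutions of (1) with zeros of $\mathrm H$. With $h=x-s$ and $R=R(\mu,h)$, define the shifted pair

$$\tilde x=x-\tfrac12\psi=\tfrac12(R+h),\qquad\tilde s=s-\tfrac12\psi=\tfrac12(R-h).\tag{3}$$

The map $R$ is smooth wherever its value is in $\operatorname{int}\mathbf K$, in particular for $\mu\ne0$. There its derivative satisfies

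$$R\circ R'(\mu,h)(\Delta\mu,\Delta h)=h\circ\Delta h+4\mu\,\Delta\mu\,e.\tag{4}$$

**Lemma 1** *(i) We have $\tilde x,\tilde s\in\mathbf K$ and $\tilde x\circ\tilde s=w+\mu^2e$. If $\mu\neq0$, then $\tilde x,\tilde s\in\operatorname{int}\mathbf K$.*

*(ii) Let $\mu\ne0$, let $\xi,d,p\in\mathbf V$ satisfy $R\circ\xi=h\circ d+p$, and put $\zeta=\mathcal L_R^{-1}\xi$. Then*

$$\|\xi\|^2-\|d\|^2+\|d-h\circ\zeta\|^2+2\langle w+\mu^2e,\zeta^2\rangle\le2\langle p,\zeta\rangle.\tag{5}$$

*(iii) For every $\mu$, the map $R(\mu,\cdot)$ is nonexpansive.*

*Proof* (i) The product formula follows from (2) and (3). Let $\mu\ne0$ and suppose that $\tilde x\circ e_i=\lambda_ie_i$ with $\lambda_i\le0$ for some $e_i$ in a Jordan frame of $\tilde x$. Then $\langle e_i,\tilde s\rangle=\langle e_i,R\rangle-\lambda_i\|e_i\|^2>0$, so that

$$0<\langle e_i,\tilde x\circ\tilde s\rangle=\lambda_i\langle e_i,\tilde s\rangle\le0,$$

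a contradiction. The same argument applies to $\tilde s$. The case $\mu=0$ follows by continuity.

(ii) Apply (J4) with $c=\tilde s^{1/2}$, $a=P(c)^{-1}\tilde x\in\mathbf K$ and $b=e$. This gives $P(\tilde x,\tilde s)=P(c)\mathcal L_aP(c)\succeq0$. Therefore

$$\mathcal L_R^2-\mathcal L_h^2=2(\mathcal L_{\tilde x}\mathcal L_{\tilde s}+\mathcal L_{\tilde s}\mathcal L_{\tilde x})\succeq2\mathcal L_{w+\mu^2e},$$

and so $\|h\circ\zeta\|^2\le\|\xi\|^2-2\langle w+\mu^2e,\zeta^2\rangle$. Also $\|\xi\|^2=\langle R\circ\xi,\zeta\rangle=\langle d,h\circ\zeta\rangle+\langle p,\zeta\rangle$. Substituting both relations into the expansion of $\|d-h\circ\zeta\|^2$ gives (5).

(iii) For $\mu\ne0$, the derivative of $R(\mu,\cdot)$ is $\mathcal L_R^{-1}\mathcal L_h$. Its norm is at most one by (5) with $p=0$. The case $\mu=0$ follows by continuity. □

Monotonicity is understood as in [23].

**Assumption 1** At every point, $\operatorname{rank}F'_y(x,s,y)=m$, and $F'(x,s,y)(u,v,t)=0$ implies $\langle u,v\rangle\ge0$.

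For a locally Lipschitz map $G$, Clarke's generalized Jacobian $\partial G(a)$ is the convex hull of the limits of $G'(a^i)$ as $a^i\to a$. It does not change if the points $a^i$ must avoid a given null set [8]. The map $G$ is *strongly semismooth* at $a^*$ if it is directionally differentiable there and

$$G(a)-G(a^*)-V(a-a^*)=O(\|a-a^*\|^2)\quad\text{uniformly for }V\in\partial G(a).$$

A solution $z^*$ is called *nonsingular* if every $V\in\partial\mathrm H(z^*)$ is nonsingular. The wCP is *strictly feasible* if $F(\bar x,\bar s,\bar y)=0$ for some $\bar x,\bar s\in\operatorname{int}\mathbf K$ and some $\bar y$.

## 3 The Accelerated Smoothing Newton Method

Let $f(z)=\frac12\|\mathrm H(z)\|^2$. Let $\mathrm J(z,\hat z)$ be the matrix $\mathrm H'(z)$ with its last block row evaluated at $\hat z$ instead of $z$. Thus $\mathrm J(z,z)=\mathrm H'(z)$.

**Algorithm 1** (ASNM [23])

**Step 0.** Take $\delta,\tau\in(0,1)$, positive numbers $\lambda,\mu_0,L,c_0$, and any $z^0=(\mu_0,x^0,s^0,y^0)$. Put $C_0=f(z^0)+c_0$ and $k=0$. Take $\gamma\in(0,1)$ with $\gamma<\min\{\mu_0C_0^{-3/2},\,2\mu_0^{-1}C_0^{-1/2}\}$.

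**Step 1.** Put $\hat\mu_k=\gamma C_k^{3/2}$ and solve

$$\mathrm H'(z^k)\Delta\bar z^k=-\mathrm H(z^k)+(\hat\mu_k,0,0).\tag{6}$$

The *Newton point* is $\hat z^k=z^k+\Delta\bar z^k=(\hat\mu_k,\hat x^k,\hat s^k,\hat y^k)$.

**Step 2.** Put $\Delta\hat z^k=0$ unless

$$\|\mathrm H(\hat z^k)\|\le\lambda\min\{1,\|\mathrm H(z^k)\|\}.\tag{7}$$

If (7) holds, solve $M_k\Delta\hat z^k=-\mathrm H(\hat z^k)+(\hat\mu_k,0,0)$. Here $M_k=\mathrm H'(z^k)$ if

$$\|\psi'(\mu_k,x^k,s^k)-\psi'(\hat\mu_k,\hat x^k,\hat s^k)\|\le L\|(\mu_k,x^k,s^k)-(\hat\mu_k,\hat x^k,\hat s^k)\|,$$

and $M_k=\mathrm J(z^k,\hat z^k)$ otherwise.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with

$$f(z^k+\alpha\Delta\bar z^k+\alpha^2\Delta\hat z^k)\le C_k-\tau\alpha^2f(z^k)^2.\tag{8}$$

**Step 4.** Put

$$z^{k+1}=z^k+\alpha_k\Delta\bar z^k+\alpha_k^2\Delta\hat z^k,\qquad C_{k+1}=\frac{(C_k+1)f(z^{k+1})}{f(z^{k+1})+1}.\tag{9}$$

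Increase $k$ by one and return to Step 1.

The tests $\mathrm H(z^k)=0$ and $\mathrm H(\hat z^k)=0$ of [23] are omitted, since $\mu_k$ and $\hat\mu_k$ stay positive. We say that ASNM *converges cubically* to $z^*$ if $z^k\to z^*$, $\alpha_k=1$ for all large $k$, and

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^3),\qquad\|\mathrm H(z^{k+1})\|=O(\|\mathrm H(z^k)\|^3).\tag{10}$$

The next theorem collects what we use from [23], namely Theorems 1–4 and Lemmas 1–2 there.

**Theorem 1** ([23]) *Let Assumption 1 hold.*

*(i) $\mathrm J(z,\hat z)$ is nonsingular whenever $\mu,\hat\mu>0$.*

*(ii) ASNM is well defined, $0<\hat\mu_k<\mu_k\le\mu_0$, and $f(z^k)<C_k$. The sequence $\{C_k\}$ decreases to a limit $C^*\ge0$, and $f(z^k)\to C^*$.*

*(iii) Every accumulation point of $\{z^k\}$ is a zero of $\mathrm H$.*

*(iv) If $F'$ is locally Lipschitz and (H1)–(H3) hold, then ASNM converges cubically to $z^*$.*

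(The statement of [23, Lemma 2] prints $C^*>0$. Its proof gives $C^*\ge0$.)

## 4 Global Convergence

We begin with the estimate for Newton points. Let $\tilde x^k,\tilde s^k$ be the pair (3) at $z^k$, and put $\Gamma=2\langle w+\mu_0^2e,e\rangle$.

**Lemma 2** *Let Assumption 1 hold. For every $k$,*

$$\tilde s^k\circ\hat x^k+\tilde x^k\circ\hat s^k=2(w+\mu_k\hat\mu_ke),\tag{11}$$

*and there is $N_k\ge0$ such that*

$$\langle\hat x^k,\hat s^k\rangle\le\Gamma-N_k,\qquad\|\hat x^k\|\le\|\mathcal L_{\tilde x^k}\|\Big(2\|e\|+\frac{\sqrt{2N_k}}{\mu_k}\Big)+\sqrt{N_k}.\tag{12}$$

*Proof* Drop the index $k$, and put $\xi=\hat x+\hat s$ and $d=\hat x-\hat s$. The last block of (6) reads $\xi=R+R'(\mu,h)(\hat\mu-\mu,d-h)$. Multiplying by $R$ and using (4), we get

$$R\circ\xi=R^2+h\circ(d-h)+4\mu(\hat\mu-\mu)e=h\circ d+4(w+\mu\hat\mu e).$$

By (3), this is (11).

Apply (5) with $p=4(w+\mu\hat\mu e)$. Since $\|\xi\|^2-\|d\|^2=4\langle\hat x,\hat s\rangle$, completing squares gives

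$$4\langle\hat x,\hat s\rangle+\|d-h\circ\zeta\|^2+2\langle w,(\zeta-2e)^2\rangle+2\|\mu\zeta-2\hat\mu e\|^2\le8\langle w+\hat\mu^2e,e\rangle\le4\Gamma.$$

The third term is nonnegative. So the first inequality in (12) holds with

$$N=\tfrac14\|d-h\circ\zeta\|^2+\tfrac12\|\mu\zeta-2\hat\mu e\|^2.$$

Finally, $\hat x=\frac12(R\circ\zeta+d)=\tilde x\circ\zeta+\frac12(d-h\circ\zeta)$ and $\mu\|\zeta\|\le2\hat\mu\|e\|+\sqrt{2N}$. As $\hat\mu<\mu$, the second inequality follows. □

We consider two classes of maps.

**Assumption 2** One of the following holds.

(a) $F$ is affine.

(b) $F(x,s,y)=(g(x)-s-A^*y,\ Ax-b)$, where $g:\mathbf V\to\mathbf V$ is continuously differentiable, $A:\mathbf V\to\mathbf R^m$ is linear, and $\mathbf K\cap\ker A=\{0\}$.

In case (b), the last condition says that $\{x\in\mathbf K:Ax=b\}$ is bounded, if it is nonempty. Assumption 1 then says that $A$ is onto and that $\langle u,g'(x)u\rangle\ge0$ for all $x$ and all $u\in\ker A$. No growth condition is placed on $g$.

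Under Assumptions 1 and 2, $F(x,s,y)-F(x,s,0)$ is a fixed injective linear function of $y$, and

$$F(x,s,y)=F(x',s',y')\ \Longrightarrow\ \langle x-x',s-s'\rangle\ge0.\tag{13}$$

In case (a), (13) is Assumption 1. In case (b), $x-x'\in\ker A$ and the inner product equals $\langle x-x',g(x)-g(x')\rangle$, which is nonnegative by integration along the segment.

For the rest of this section, let Assumptions 1 and 2 hold and let $(\bar x,\bar s,\bar y)$ be a strictly feasible point. Define the linear function

$$\ell(z)=\langle\bar s,x\rangle+\langle\bar x,s\rangle.$$

**Lemma 3** *For all $\rho,\beta>0$, the set $\{z:\|\mathrm H(z)\|\le\rho,\ \ell(z)\le\beta\}$ is bounded. In case (b), $x$ and $\tilde x$ are bounded on $\{z:\|\mathrm H(z)\|\le\rho\}$.*

*Proof* If $\|\mathrm H(z)\|\le\rho$, then $\mu$, $F$ and $\psi$ are bounded. By (3),

$$\ell(z)=\langle\bar s,\tilde x\rangle+\langle\bar x,\tilde s\rangle+\tfrac12\langle\bar x+\bar s,\psi\rangle.$$

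Since $\tilde x,\tilde s\in\mathbf K$ and $\bar x,\bar s\in\operatorname{int}\mathbf K$, an upper bound on $\ell(z)$ bounds $\tilde x$ and $\tilde s$. It then bounds $x$, $s$ and finally $y$.

In case (b), $A\tilde x=Ax-\frac12A\psi$ is bounded. Since $\mathbf K\cap\ker A=\{0\}$, the norm $\|\tilde x\|$ is at most a constant multiple of $\|A\tilde x\|$. □

By Theorem 1(ii), $\|\mathrm H(z^k)\|\le\sqrt{2C_0}$ for all $k$. Let $\mathcal K$ be the set of indices at which (7) holds. The correction $\Delta\hat z^k$ need not respect any bound on $\ell$. The next lemma deals with this by showing that the correction is computed only in a bounded region.

**Lemma 4** *Suppose that $C^*>0$. Then $\sup_k\ell(\hat z^k)<\infty$, and the sequences $\{\hat z^k\}_{k\in\mathcal K}$ and $\{z^k\}_{k\in\mathcal K}$ are bounded.*

*Proof* Put $\bar s^k=\bar s$ in case (a), and $\bar s^k=g(x^k)+g'(x^k)(\bar x-x^k)-A^*\bar y$ in case (b). Then $(\bar x,\bar s^k,\bar y)$ and $(\hat x^k,\hat s^k,\hat y^k)$ are both zeros of the linearization of $F$ at $(x^k,s^k,y^k)$. Assumption 1 gives $\langle\hat x^k-\bar x,\hat s^k-\bar s^k\rangle\ge0$. With (12), this yields

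$$\ell(\hat z^k)\le\Gamma-N_k+\langle\bar x,\bar s^k\rangle+\langle\bar s-\bar s^k,\hat x^k\rangle.\tag{14}$$

In case (a), the right side is at most $\Gamma+\langle\bar x,\bar s\rangle$. In case (b), $\bar s^k$ and $\tilde x^k$ are bounded by Lemma 3, and $\mu_k\ge\gamma(C^*)^{3/2}>0$. By (12), the right side is then at most $-N_k+M(1+\sqrt{N_k})$ for a constant $M$, which is bounded above. This proves the first claim.

For $k\in\mathcal K$ we have $\|\mathrm H(\hat z^k)\|\le\lambda$. So $\{\hat z^k\}_{k\in\mathcal K}$ is bounded by Lemma 3.

Suppose that $\|z^k\|\to\infty$ along a subsequence of $\mathcal K$. Passing to a further subsequence, we may assume that

$$z^k/\|z^k\|\to(0,u,v,t)\ne0,\qquad\hat z^k\to(\hat\mu,\hat x,\hat s,\hat y).$$

Since $\psi$ is bounded along the iterates, $\tilde x^k/\|z^k\|\to u$ and $\tilde s^k/\|z^k\|\to v$. Lemma 1(i) gives $u,v\in\mathbf K$ and $\langle u,v\rangle=0$. Taking the inner product of (11) with $e$ and dividing by $\|z^k\|$, we obtain

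$$\langle v,\hat x\rangle+\langle u,\hat s\rangle=0.\tag{15}$$

In case (a), boundedness of $F(x^k,s^k,y^k)$ gives $F'(u,v,t)=0$. So $(u,v)\ne0$ by the rank condition. Moreover $F(\hat x,\hat s,\hat y)=0$. Hence, by Assumption 1 and (15), for every $\theta>0$,

$$0\le\langle\hat x-\bar x+\theta u,\ \hat s-\bar s+\theta v\rangle=\langle\hat x-\bar x,\hat s-\bar s\rangle-\theta\big(\langle\bar s,u\rangle+\langle\bar x,v\rangle\big).$$

This fails for large $\theta$, because $\langle\bar s,u\rangle+\langle\bar x,v\rangle>0$.

In case (b), $u=0$ by Lemma 3, and boundedness of $F(x^k,s^k,y^k)$ gives $v=-A^*t$. So $v\ne0$. Since $A\hat x=b=A\bar x$, we get $\langle v,\hat x\rangle=\langle v,\bar x\rangle>0$, contrary to (15). □

**Theorem 2** *Let Assumptions 1 and 2 hold, and let the wCP be strictly feasible. Then, for every choice in Step 0, the sequence $\{z^k\}$ is bounded and $\mathrm H(z^k)\to0$. In particular, the wCP is solvable, and the distance from $z^k$ to the solution set tends to zero.*

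*Proof* Suppose that $C^*>0$. If $k\notin\mathcal K$, then $z^{k+1}$ lies on the segment from $z^k$ to $\hat z^k$, so

$$\ell(z^{k+1})\le\max\{\ell(z^k),\ell(\hat z^k)\}.$$

For $k\in\mathcal K$, Lemma 4 places $z^k$ and $\hat z^k$ in a fixed compact subset of $\{\mu\ge\gamma(C^*)^{3/2}\}$. By Theorem 1(i) and continuity, the matrices $M_k^{-1}$ are bounded. Hence $\{\Delta\hat z^k\}_{k\in\mathcal K}$ and $\{z^{k+1}\}_{k\in\mathcal K}$ are bounded.

By induction and Lemma 4, $\sup_k\ell(z^k)<\infty$. So $\{z^k\}$ is bounded by Lemma 3. It has an accumulation point, where $f=0$ by Theorem 1(iii). This contradicts $f(z^k)\to C^*>0$. Therefore $C^*=0$ and $\mathrm H(z^k)\to0$.

It remains to prove boundedness. We have $F(\tilde x^k,\tilde s^k,y^k)\to0$. This is clear in case (a), and in case (b) it follows from the boundedness of $x^k$ and the continuity of $g$. The map $F'(\bar x,\bar s,\bar y)$ is onto by Theorem 1(i). So, for large $k$, there are points $(x_k',s_k',y_k')\to(\bar x,\bar s,\bar y)$ with $F(x_k',s_k',y_k')=F(\tilde x^k,\tilde s^k,y^k)$. By (13) and Lemma 1(i),

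$$\langle s_k',\tilde x^k\rangle+\langle x_k',\tilde s^k\rangle\le\langle w+\mu_k^2e,e\rangle+\langle x_k',s_k'\rangle.$$

For large $k$, the points $x_k'$ and $s_k'$ lie in a compact subset of $\operatorname{int}\mathbf K$. Hence $\tilde x^k$ and $\tilde s^k$ are bounded, and so is $z^k$. The last assertion follows from the continuity of $\mathrm H$. □

## 5 Strong Semismoothness of the Smoothing Function

The proofs in [3, 20] use matrix representations. The following proof uses derivations instead, and so applies to every algebra.

**Theorem 3** *For every Euclidean Jordan algebra and every $n\ge1$, the map*

$$\Phi(a)=\sqrt{a_1^2+\dots+a_n^2},\qquad a=(a_1,\dots,a_n)\in\mathbf V^n,$$

*is Lipschitz continuous with constant $\sqrt2$ and is strongly semismooth everywhere. Consequently, for every $w\in\mathbf K$, the map $\mathrm H$ is locally Lipschitz, and it is strongly semismooth everywhere if $F'$ is locally Lipschitz.*

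*Proof* Let $\mathcal D=\{a:\Phi(a)\in\operatorname{int}\mathbf K\}$. Its complement is the zero set of the nonzero polynomial $\det(\sum_ia_i^2)$, and so is a null set. On $\mathcal D$ the map $\Phi$ is smooth, and with $c=\Phi(a)$,

$$\Phi'(a)d=\mathcal L_c^{-1}\sum_ia_i\circ d_i.\tag{16}$$

By (J1), $\sum_i\mathcal L_{a_i}^2\preceq\mathcal L_{c^2}\preceq2\mathcal L_c^2$. So the adjoint of $\Phi'(a)$ has norm at most $\sqrt2$. A segment with an endpoint in $\mathcal D$ leaves $\mathcal D$ at only finitely many points. As $\Phi$ is continuous and $\mathcal D$ is dense, the Lipschitz bound follows. The difference quotients of $\Phi$ along a ray are bounded semialgebraic functions of the step, so $\Phi$ is directionally differentiable.

Fix $a^*$, and let $q^*$ be the null idempotent of $c^*=\Phi(a^*)$. Since $\sum_i\langle a_i^*,\mathcal L_{q^*}a_i^*\rangle=\langle q^*,(c^*)^2\rangle=0$, we have

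$$q^*\circ c^*=0,\qquad q^*\circ a_i^*=0\quad(i=1,\dots,n).\tag{17}$$

Let $a\in\mathcal D$ be near $a^*$. Put $\epsilon=\|a-a^*\|$ and $c=\Phi(a)$, so that $c-c^*=O(\epsilon)$. Since $\Phi'(a)a=c$, the remainder to be estimated is

$$\eta:=c-c^*-\Phi'(a)(a-a^*)=\Phi'(a)a^*-c^*.$$

It suffices to show that $\eta=O(\epsilon^2)$. Indeed, this estimate passes to limits and convex combinations, and hence to all elements of $\partial\Phi$ at points near $a^*$.

Fix $\theta>0$ below all nonzero eigenvalues of $c^*$. Let $q$ be the sum of the spectral idempotents of $c$ with eigenvalue less than $\theta$. As a function of $c$, this is the Löwner operator of a function that is constant near each eigenvalue of $c^*$. It is therefore continuously differentiable near $c^*$ [21, Theorem 3.2], and $p:=q-q^*=O(\epsilon)$. Let $E$ be the orthogonal projector onto $\mathbf V(q,1)$. By (J1), $E$ commutes with $\mathcal L_c$, and $\mathcal L_c\succeq\frac\theta2I$ on $\ker E$.

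We first estimate $(I-E)\eta$. By (16),

$$c\circ\eta=\sum_ia_i\circ a_i^*-c\circ c^*=\frac12\Big[(c-c^*)^2-\sum_i(a_i-a_i^*)^2\Big]=O(\epsilon^2).$$

Hence $(I-E)\eta=O(\epsilon^2)$.

To estimate $E\eta$, consider the derivation $D=4(\mathcal L_p\mathcal L_{q^*}-\mathcal L_{q^*}\mathcal L_p)$, whose norm is $O(\epsilon)$. The identity $q^2=q$ gives $(I-2\mathcal L_{q^*})p=p^2$. Therefore

$$Dq^*=4(\mathcal L_{q^*}-\mathcal L_{q^*}^2)p=p-(I-2\mathcal L_{q^*})^2p=p+O(\epsilon^2).$$

For any fixed $v$ with $q^*\circ v=0$, it follows that

$$q\circ(v+Dv)=(q^*+Dq^*)\circ(v+Dv)+O(\epsilon^2)=D(q^*\circ v)+O(\epsilon^2)=O(\epsilon^2).$$

By (17) and (J2), the elements $c^*+Dc^*$ and $a_i^*+Da_i^*$ thus lie within $O(\epsilon^2)$ of $\mathbf V(q,0)$. By (16) and (J2), $E\Phi'(a)$ vanishes on $\mathbf V(q,0)^n$. Since $\|\Phi'(a)\|\le\sqrt2$, we obtain, with $D$ acting componentwise,

$$E\Phi'(a)(a^*+Da^*)=O(\epsilon^2),\qquad E(c^*+Dc^*)=O(\epsilon^2).\tag{18}$$

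Applying $D$ to $c^2=\sum_ia_i^2$ gives $\Phi'(a)Da=Dc$. Hence

$$\eta=\Phi'(a)(a^*+Da^*)-(c^*+Dc^*)+\big[\Phi'(a)D(a-a^*)-D(c-c^*)\big].$$

The bracket is $O(\epsilon^2)$, so (18) gives $E\eta=O(\epsilon^2)$. Thus $\Phi$ is strongly semismooth.

Finally, $R(\mu,h)=\Phi(h,2w^{1/2},2\mu e)$. Maps with locally Lipschitz derivative are strongly semismooth. The property can be checked componentwise and is preserved by composition [11]. This proves the assertions about $\mathrm H$. □

The case $n=2$ shows that the Fischer–Burmeister function $x+s-\sqrt{x^2+s^2}$ is strongly semismooth on every Euclidean Jordan algebra.

## 6 Cubic Convergence

We first give conditions for nonsingularity. Let $q_0$ be the null idempotent of $w$, and let $\Pi$ be the orthogonal projector onto $\mathbf V(q_0,0)$. Then $\Pi=I$ if $w\in\operatorname{int}\mathbf K$. On the orthant, $\Pi$ keeps the coordinates with $w_i>0$.

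**Lemma 5** *Let Assumption 1 hold.*

*(i) A solution $z^*=(0,x^*,s^*,y^*)$ is nonsingular if*

$$F'(x^*,s^*,y^*)(u,v,t)=0,\quad\langle u,v\rangle=0,\quad\Pi u=\Pi v=0\quad\Longrightarrow\quad u=v=0.\tag{19}$$

*In particular, every solution is nonsingular if $w\in\operatorname{int}\mathbf K$.*

*(ii) For every $w\in\mathbf K$ there is a Lebesgue null set $\mathcal N\subset\mathbf V\times\mathbf R^m$ such that, for $a\notin\mathcal N$, every solution of the wCP with $F-a$ in place of $F$ is nonsingular.*

*Proof* (i) For $z$ near $z^*$ with $\mu\ne0$, put $T=\mathcal L_R^{-1}\mathcal L_h$. Then

$$\mathrm H'(z)(0,u,v,t)=\big(0,\ F'(x,s,y)(u,v,t),\ u+v-T(u-v)\big).\tag{20}$$

Given $d\in\mathbf V$, put $\xi=Td$ and $\zeta=\mathcal L_R^{-1}\xi$. Write $\zeta=\zeta_0+\zeta_1$ with $\zeta_0\in\ker\mathcal L_w=\mathbf V(q_0,1)$ and $\zeta_1\perp\ker\mathcal L_w$. By (J2),

$$\Pi\xi=\Pi(R\circ\zeta_1),\qquad\Pi d=\Pi(d-h\circ\zeta)+\Pi(h\circ\zeta_1).$$

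Moreover, $\|\zeta_1\|^2$ is at most a constant multiple of $\langle w,\zeta^2\rangle$, and $R$ and $h$ are bounded near $z^*$. So (5) with $p=0$ yields a constant $M>0$, independent of $z$, such that

$$\|\Pi d\|^2+\|\Pi Td\|^2\le M(\|d\|^2-\|Td\|^2)\qquad\text{for all }d.\tag{21}$$

The operators $T$ satisfying (21) form a compact convex set, and $\{\mu=0\}$ is a null set. Hence every $V\in\partial\mathrm H(z^*)$ acts as in (20), with $F'$ evaluated at the solution and with some $T$ satisfying (21).

Let $V(\Delta\mu,u,v,t)=0$. The first row gives $\Delta\mu=0$. Then $\langle u,v\rangle\ge0$ by Assumption 1, and $T(u-v)=u+v$. For $d=u-v$, the right side of (21) equals $-4M\langle u,v\rangle\le0$. So $\langle u,v\rangle=0$ and $\Pi u=\Pi v=0$. Now (19) gives $u=v=0$, and the rank condition gives $t=0$.

(ii) Define

$$\Psi(h,y)=F\big(\tfrac12(R(0,h)+h),\ \tfrac12(R(0,h)-h),\ y\big).$$

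This is a locally Lipschitz map of $\mathbf V\times\mathbf R^m$ into itself. The solutions for $F-a$ correspond, through $h=x-s$, to the points with $\Psi(h,y)=a$.

The set $Z=\{(h,y):\det(h^2+4w)=0\}$ is closed and null, so $\Psi(Z)$ is null. Outside $Z$, the map $\Psi$ is continuously differentiable, and its critical values form a null set by Sard's theorem. Let $\mathcal N$ be the union of these two null sets.

For $a\notin\mathcal N$, the map $\mathrm H$ is continuously differentiable near each solution, and (20) holds there. If $\mathrm H'(\Delta\mu,u,v,t)=0$, then $\Delta\mu=0$ and $u+v=T(u-v)$. Hence $\Psi'(h,y)(u-v,t)=F'(u,v,t)=0$. As $a$ is a regular value, $u-v=0$ and $t=0$, and then $u+v=0$. □

For general nonlinear $F$ we obtain the following form of [23, Theorem 4].

**Theorem 4** *Let Assumption 1 hold, let $F'$ be locally Lipschitz, and let $z^*$ be an accumulation point of $\{z^k\}$. If $z^*$ is nonsingular, then ASNM converges cubically to $z^*$. The nonsingularity is automatic if $w\in\operatorname{int}\mathbf K$ or, more generally, if (19) holds.*

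*Proof* By Theorem 1(iii), $z^*$ is a solution. Theorem 3 gives (H2), so Theorem 1(iv) applies. The last sentence is Lemma 5(i). □

We now come to the main result, which makes no assumption about the iterates.

**Theorem 5** *Let Assumptions 1 and 2 hold, and let $F'$ be locally Lipschitz. Suppose that the wCP has a nonsingular solution $z^*$. Then the wCP is strictly feasible, $z^*$ is its only solution, and ASNM converges cubically to $z^*$ for every starting point and every choice of parameters in Step 0.*

*Proof* By Clarke's inverse function theorem [6, Theorem 7.1.1], $\mathrm H$ has a continuous local inverse $G$, defined near $0$, with $G(0)=z^*$. For small $\mu>0$, the point $G(\mu,0,0)$ has $F=0$ and $\psi=0$. By (3) and Lemma 1(i), it is strictly feasible.

Let $(x',s',y')$ be any solution, and put $\sigma=(x^*+s^*)-(x'+s')$. For small $\epsilon>0$, let $(0,x_\epsilon,s_\epsilon,y_\epsilon)=G(0,0,-\epsilon\sigma)$, and put

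$$\sigma_\epsilon=(x_\epsilon+s_\epsilon)-(x'+s'),\qquad d_\epsilon=(x_\epsilon-s_\epsilon)-(x'-s').$$

Both points are zeros of $F$, so (13) gives $\|d_\epsilon\|\le\|\sigma_\epsilon\|$. Moreover,

$$R(0,x_\epsilon-s_\epsilon)-R(0,x'-s')=\sigma_\epsilon+\epsilon\sigma.$$

By Lemma 1(iii), $\|\sigma_\epsilon+\epsilon\sigma\|\le\|d_\epsilon\|\le\|\sigma_\epsilon\|$, and hence $\langle\sigma_\epsilon,\sigma\rangle\le0$. Letting $\epsilon\to0$ gives $\sigma=0$, and then $d_\epsilon\to0$. Thus $x'=x^*$ and $s'=s^*$. Injectivity in $y$ gives $y'=y^*$.

Theorem 2 now shows that $z^k\to z^*$, and Theorem 4 gives the rate. □

**Corollary 1** *Let Assumptions 1 and 2 hold, and let $F'$ be locally Lipschitz.*

*(i) Let $w\in\operatorname{int}\mathbf K$. If the wCP is solvable, which is equivalent to strict feasibility, then ASNM converges cubically to its unique solution from every starting point. Otherwise $\|z^k\|\to\infty$ from every starting point.*

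*(ii) Let $w\in\mathbf K$ be arbitrary. For almost every $a\in\mathbf V\times\mathbf R^m$, if the wCP with $F-a$ in place of $F$ is solvable, then ASNM converges cubically to its unique solution from every starting point.*

*Proof* Both convergence statements follow from Lemma 5 and Theorem 5, since Assumptions 1 and 2 are unaffected by subtracting a constant from $F$. The equivalence in (i) follows from Theorem 2, Lemma 5(i) and Theorem 5. If there is no solution, then $\{z^k\}$ has no accumulation point by Theorem 1(iii). □

Thus, for a monotone weighted linear complementarity problem with an interior weight, (H1)–(H3) can all be replaced by the existence of a solution, which is clearly necessary.

## 7 Discussions on the Assumptions

The exponent in (10) cannot be raised for this algorithm. The first component of $\Delta\hat z^k$ is zero, so $\mu_{k+1}\ge\hat\mu_k>\gamma f(z^k)^{3/2}$. Hence

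$$\|\mathrm H(z^{k+1})\|\ge2^{-3/2}\gamma\|\mathrm H(z^k)\|^3\qquad\text{for all }k.$$

We next show that Assumption 2 cannot be omitted from Theorems 2 and 5.

**Theorem 6** *For every choice of $\delta,\tau,\lambda,\mu_0,L,c_0$ there are a wCP and a starting point with the following properties. Assumption 1 holds, $F'$ is globally Lipschitz, $w\in\operatorname{int}\mathbf K$, and the wCP has a unique solution, which is nonsingular. Yet $\|z^k\|\to\infty$ for every admissible $\gamma$.*

*Proof* Take $\mathbf V=\mathbf R$, $m=1$, $w=\mu_0^2$, $\Lambda=\lambda+2$ and

$$F(x,s,y)=(x-s,\ \Lambda\tanh y).$$

Assumption 1 holds and $F'$ is Lipschitz. The only solution is $x=s=\mu_0$, $y=0$, and it is nonsingular by Lemma 5(i). We start at $x^0=s^0=\mu_0$ and $y^0=Y$, with $Y>0$ chosen below.

The Newton direction preserves $x=s$, and its $y$-component is $-\frac12\sinh2y$. On $\{x=s\}$ we have $\psi=2x-2\sqrt{\mu_0^2+\mu^2}$ and

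$$f=\varphi+\tfrac12\Lambda^2-\omega(y),\qquad\text{where}\quad\varphi=\tfrac12(\mu^2+\psi^2),\quad\omega(y)=\tfrac12\Lambda^2\operatorname{sech}^2y\le2\Lambda^2\exp(-2|y|).$$

The function $\varphi$ does not increase along a damped Newton step. To see this, let $\alpha\in[0,1]$ and $\nu=\mu_k-\hat\mu_k\in(0,\mu_k]$. By Taylor's formula, the new value of $\psi$ is $(1-\alpha)\psi-\alpha^2\theta\nu^2/\mu_0$ for some $\theta\in[0,1]$. By convexity and $\nu\le\mu_0$, its square is at most $\psi^2+\alpha\nu^2$. On the other hand, $(\mu_k-\alpha\nu)^2\le\mu_k^2-\alpha\nu^2$.

Put

$$M=c_0+\varphi(z^0)+\tfrac12\Lambda^2,\qquad\kappa=\delta\min\big\{1,\ M^{-1}\sqrt{c_0/(2\tau)}\big\}.$$

These numbers do not depend on $Y$, and $f(z^k)<C_0\le M$ for all $k$. Choose $Y$ so large that $\Lambda\tanh Y\ge\lambda+\frac32$, $4\Lambda^2\exp(-2Y)\le c_0$, and

$$\tfrac12\kappa\exp(-t)\sinh2t\ge2t+1\qquad\text{for all }t\ge Y.\tag{22}$$

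With $\eta_k=C_k-\varphi(z^k)-\frac12\Lambda^2$, we prove by induction that

$$x^k=s^k,\qquad|y^k|\ge Y+k,\qquad\eta_k\ge\tfrac12c_04^{-k}.\tag{23}$$

This holds for $k=0$, since $\eta_0=c_0-\omega(Y)$. Assume that it holds for $k$. Since $2^{-k}\ge\exp(-|y^k|)$, (22) gives

$$\big|y^k-\tfrac12\alpha\sinh2y^k\big|\ge|y^k|+1\qquad\text{for all }\alpha\ge\kappa2^{-k}.\tag{24}$$

Taking $\alpha=1$ shows that $\|\mathrm H(\hat z^k)\|>\lambda$. So $\Delta\hat z^k=0$ and $x^{k+1}=s^{k+1}$.

For every $\alpha\in[0,1]$,

$$f(z^k+\alpha\Delta\bar z^k)\le\varphi(z^k)+\tfrac12\Lambda^2=C_k-\eta_k.$$

Hence (8) holds whenever $\tau\alpha^2M^2\le\eta_k$, and so $\alpha_k\ge\kappa2^{-k}$. By (24), $|y^{k+1}|\ge Y+k+1$. It follows that $f(z^{k+1})\ge1$ and $\omega(y^{k+1})\le\frac12c_04^{-k-1}$. Finally, (9) gives

$$\eta_{k+1}=\frac{f(z^{k+1})}{1+f(z^{k+1})}\big(C_k-f(z^{k+1})\big)-\omega(y^{k+1})\ge\tfrac12\eta_k-\tfrac12c_04^{-k-1}\ge\tfrac12c_04^{-k-1}.$$

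This proves (23), and hence $|y^k|\to\infty$. □

## 8 Conclusions

For monotone weighted complementarity problems with locally Lipschitz $F'$, the cubic convergence of ASNM needs no semismoothness hypothesis, and it needs no nonsingularity hypothesis when the weight is interior. For affine maps, and for KKT maps over bounded sections of the cone, the existence of one nonsingular solution gives cubic convergence from every starting point. For general nonlinear maps the iterates can diverge.

Two cases are not settled here. If a strictly feasible problem in the two classes has a boundary weight and only singular solutions, Theorem 2 gives convergence to the solution set but no rate. If such a problem is solvable but not strictly feasible, we do not know whether $\mathrm H(z^k)\to0$ always holds.
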